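\documentclass[aps,prb,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Recurrence and the Stationary Distribution of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic gradient descent (SGD) has an explicit stationary distribution in very few models. Ziyin, Li, and Ueda found it for a linear network of arbitrary depth and width, by showing that gradient noise confines the parameters to one dimension. We give a short, self-contained proof of their result. All subnetworks are driven by one scalar process, so balanced subnetworks cannot overtake each other. A stationary trajectory is recurrent, so a quantity that is monotone along it must be constant. These two facts give the reduction to one dimension for all depths and signs at once, with no analysis of long-time limits. The density then follows from a first-order equation on a straight line. For nondegenerate data, the proof also shows that the known solutions and their mixtures are the only stationary distributions of the model.
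\end{abstract}
\maketitle

\section{Introduction}

Much of what a noisy dynamical system does over long times can be read from its stationary distribution. For stochastic gradient descent (SGD), this distribution is hard to find because the noise is degenerate and depends on the parameters. Let $\ell$ be the per-sample loss, $L=\E[\ell]$ the training loss, and $C(\theta)=\Cov[\nabla\ell]$ the gradient covariance. We work with the It\^o equation
\begin{equation}\label{eq:sde}
\dd\theta=-\nabla L\,\dd t+\sqrt{TC(\theta)}\,\dd W_t,
\end{equation}
where $T>0$ is the learning rate divided by the batch size. As usual for this equation, $\nabla\ell$ is square-integrable and $\nabla L=\E[\nabla\ell]$.

Early calculations simplified the noise. A constant covariance near a quadratic minimum leads to a Gaussian law \cite{mandt}, and a covariance proportional to the loss leads to a power law \cite{mori}. Other calculations restrict the weights. Chen \emph{et al.} \cite{chen} treat two-layer linear networks with a balanced initialization, and Corlouer \emph{et al.} \cite{corlouer} treat deeper networks whose weights are assumed to be balanced and aligned.

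Ziyin, Li, and Ueda \cite{zlu} derive the balance from the dynamics. Their main result is the stationary distribution of a linear model of any depth and width, and it is reached in three stages: a law of balance, a reduction to one dimension, and a formula for the density (their Theorems 1, 3, and 4). Short derivations of the first stage are known \cite{kunin,noise}, as is a finite-step version \cite{liu}. The last two stages contain the difficulty. They start from the stochastic equations for products of weights, which have fractional powers and noise-induced drifts. The reduction then splits into four cases, by depth and by relative sign, and each case is integrated and followed to $t\to\infty$. Altogether this takes more than thirty displayed equations. At depth one, a larger symmetry gives a shorter route to the agreement of signs \cite{noise}. We know of no other proof at general depth and width.

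In this work, we prove all three stages, and the simplification lies in the last two. The law of balance is stated in Section~\ref{sec:balance}. The reduction and the density are stated in Section~\ref{sec:stationary}, together with a converse. The proofs are collected in Appendix~\ref{app} and use no result of Ref.~\cite{zlu}.

\section{Noise Balance from a Rescaling Symmetry}\label{sec:balance}

Let $\theta=(u,w,\psi)$, where $u$ and $w$ are vectors of any dimensions and $\psi$ holds the remaining parameters. Write $N_u=\Tr\Cov[\nabla_u\ell]$ and $N_w=\Tr\Cov[\nabla_w\ell]$ for the total noise on $u$ and on $w$. Let $A$ be any sample-dependent matrix such that
\begin{equation}\label{eq:A}
\nabla_w\ell=Au,\qquad \nabla_u\ell=A^Tw,
\end{equation}
and set $C_1=\E[A^TA]-\E[A^T]\E[A]$ and $C_2=\E[AA^T]-\E[A]\E[A^T]$.

\begin{theorem}[Theorem 1 of Ref.~\cite{zlu}]\label{thm:balance}
Suppose that $\ell$ is differentiable and that, for every sample and every $\lambda>0$, it is unchanged by $(u,w)\mapsto(\lambda u,w/\lambda)$. Then, along Eq.~\eqref{eq:sde},
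\begin{equation}\label{eq:balance}
\frac{\dd}{\dd t}\left(\|u\|^2-\|w\|^2\right)=T(N_u-N_w)=-T\left(u^TC_1u-w^TC_2w\right).
\end{equation}
Unless $N_u=N_w=0$, this rate vanishes at $(\lambda^*u,w/\lambda^*,\psi)$ for exactly one $\lambda^*\in[0,\infty]$, namely $\lambda^*=(N_u/N_w)^{1/4}$. The values $0$ and $\infty$ are understood as limits.
\end{theorem}

At $T=0$ this is the conservation law of gradient flow \cite{du}. Our proof is the It\^o computation of Refs.~\cite{kunin,zlu,noise}, and we claim no new idea for it.

Ref.~\cite{zlu} writes the loss as a function $\tilde\ell$ of the products $u_iw_k$ and takes $A_{ki}=\partial\tilde\ell/\partial(u_iw_k)$. This matrix satisfies Eq.~\eqref{eq:A} by the chain rule. Such an $\tilde\ell$ need not exist, as $\ell=u^2\max(w,0)^2$ shows, but we will see that Eq.~\eqref{eq:A} has a solution whenever $u,w\neq0$.

\section{Stationary Distribution of the Deep Linear Model}\label{sec:stationary}

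We first write the dynamics in terms of one scalar process (Sec.~\ref{sub:driver}). We then state the reduction to one dimension (Sec.~\ref{sub:reduction}) and the stationary density (Sec.~\ref{sub:density}). Section~\ref{sub:complete} determines when the density can be normalized.

\subsection{A Single Driving Process}\label{sub:driver}

The model of Ref.~\cite{zlu} has depth $D\geq1$, width $d_0$, and scalar data $(x,y)$:
\begin{equation}\label{eq:model}
\ell=(vx-y)^2,\qquad v=\sum_{i=1}^{d_0}v_i,\qquad v_i=\prod_{k=0}^{D}u_i^{(k)}.
\end{equation}
The weights $u_i^{(0)},\dots,u_i^{(D)}$ form the $i$th subnetwork. The data enter through $\beta_1=\E[x^2]$, $\beta_2=\E[xy]$, and
\begin{equation}
g(v):=\V[vx^2-xy]=\alpha_1v^2-2\alpha_2v+\alpha_3,
\end{equation}
where $\alpha_1=\V[x^2]$, $\alpha_2=\Cov[x^2,xy]$, and $\alpha_3=\V[xy]$. In the generic case $\Delta:=\alpha_1\alpha_3-\alpha_2^2>0$, we have $g\geq\Delta/\alpha_1>0$.

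Since $\nabla\ell=2(vx^2-xy)\nabla v$, the covariance is $C=4g\,\nabla v\nabla v^T$. Its square root is $2\sqrt g\,\nabla v\,n^T$, where $n=\nabla v/\|\nabla v\|$, or any fixed unit vector where $\nabla v=0$. By L\'evy's characterization, $B=\int n^T\dd W$ is a scalar Brownian motion. Equation~\eqref{eq:sde} therefore reads
\begin{equation}\label{eq:driver}
\dd\theta=\nabla v(\theta)\,\dd Z,\qquad \dd Z:=-2(\beta_1v-\beta_2)\,\dd t+2\sqrt{Tg(v)}\,\dd B,
\end{equation}
with $(\dd Z)^2=4Tg\,\dd t$. The subnetworks interact only through $Z$, and all of them solve the same equation driven by $Z$.

\subsection{Sign Coherence and Reduction to One Dimension}\label{sub:reduction}

By ``at stationarity'' we mean that $(\theta(t))_{t\geq0}$ solves Eq.~\eqref{eq:sde} and that its law is invariant under time shifts. We do not assume that $\theta(t)$ has a density or any moments. Let $L_0=\E[y^2\mathbf 1_{x=0}]$.

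\begin{theorem}[Theorem 3 of Ref.~\cite{zlu}]\label{thm:reduction}
For the loss \eqref{eq:model}, almost every trajectory at stationarity satisfies at least one of the following.
\begin{enumerate}
\item[(1)] It rests at a point where $g(v)=0$ and $L=L_0$. This requires $\Delta=0$.
\item[(2)] Each $v_i$ is either always zero or never zero, and any two nonzero $v_i,v_j$ have the same sign. Moreover, $\log|v_i|-\log|v_j|$ is constant in time if $D=1$, and $v_i=v_j$ if $D>1$.
\end{enumerate}
\end{theorem}

Ref.~\cite{zlu} has $L=0$ in the first alternative. This is the same statement unless samples with $x=0\neq y$ occur, and then the correction is necessary. For two equally likely samples $(1,1)$ and $(0,1)$, a state with $v_1=2$ and $v_2=-1$ is a fixed point with opposite signs and $L=1/2$.

The proof applies one principle twice: a quantity that is monotone along a recurrent trajectory is constant. The first application equalizes the layers, so that each nonzero subnetwork is described by one signed weight with $\dd\rho_i=|\rho_i|^D\dd Z$. Solutions of this equation keep their order. Because $|\rho|^D$ is convex, the order gives a second monotone quantity, whose constancy means that
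\begin{equation}\label{eq:slopes}
\sgn(\rho_i)|\rho_i|^{D-1}=\sgn(\rho_j)|\rho_j|^{D-1}.
\end{equation}
This one identity replaces the four cases of Ref.~\cite{zlu}. It also explains why depth one is special: at $D=1$ it constrains only the signs.

The tools are classical. Recurrence is commonly combined with Lyapunov functions in stochastic approximation \cite{benaim}, and order preservation is a standard route to synchronization by noise \cite{fgs}. The second monotone quantity is a difference of Lamperti coordinates. Up to constant factors, these are the variables $z_i$ and $\log|v_i|$ of Ref.~\cite{zlu}, and related coordinates are used for diagonal networks in Ref.~\cite{pesme}. What we add is the observation that order and recurrence make it unnecessary to solve for these variables or to control their decay rates.

\subsection{The Stationary Density}\label{sub:density}

In case (2) of Theorem~\ref{thm:reduction}, let $d$ be the number of nonzero subnetworks and $s=\pm1$ their common sign. Both are constant in time. Let $e_{s,d}$ be the parameter vector in which $d$ subnetworks equal $(s,1,\dots,1)$ and all other weights vanish.

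\begin{theorem}[Theorem 4 of Ref.~\cite{zlu}]\label{thm:density}
Fix $s=\pm1$ and $1\leq d\leq d_0$. The ray $\{re_{s,d}:r\geq0\}$ is invariant under Eq.~\eqref{eq:sde}, and on it $v$ obeys a closed scalar equation. The same equation holds on the stationary trajectories of type (2) with these values of $s$ and $d$. For every $z\in[0,1]$, its Fokker--Planck equation has the invariant solution $p^*=(1-z)\delta+zp_{s,d}$, where $p_{s,d}$ lives on the half-line $sv>0$ and
\begin{equation}\label{eq:density}
p_{s,d}(v)\propto\frac{1}{|v|^{3D/(D+1)}\,g(v)}\exp\left(-\frac1T\int^{|v|}\frac{d^{\,1-2/(D+1)}\,(\beta_1\xi-s\beta_2)}{(D+1)\,\xi^{2D/(D+1)}\,g(s\xi)}\,\dd\xi\right).
\end{equation}
If $\Delta=0$, the formula applies on each subinterval where $g>0$.
\end{theorem}

These are the functions $p_\pm$ of Ref.~\cite{zlu}, where $g(\pm\xi)$ is written $g_\mp$. The integral denotes an antiderivative, since it generally diverges at $0$. As in that work, $p_{s,d}$ solves the equation on the open half-line whether or not it is integrable.

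We do the calculation in the coordinate $r$. It is linear in the weights, so no It\^o correction appears. Fractional powers enter only in the final change of variable.

\subsection{Phase Transition and Completeness}\label{sub:complete}

\begin{corollary}\label{cor}
Let $\Delta>0$. For $D=1$, $p_{s,d}$ is integrable if and only if $s\beta_2>T\alpha_3$. For $D>1$, it is integrable if and only if $s\beta_2>0$. The laws of $v$ at stationarity are exactly the convex combinations of $\delta$ and the normalized integrable $p_{s,d}$.
\end{corollary}

For $D=1$ this recovers the critical value $T_c=|\beta_2|/\alpha_3$ of Ref.~\cite{zlu}. For $D>1$ and $\beta_2\neq0$, a stationary distribution other than $\delta$ exists at every $T$.

\section{Conclusion}

We have derived the stationary distribution of Ziyin, Li, and Ueda from recurrence, uniqueness of solutions, and two short It\^o computations. The argument treats all depths and signs together, and for $\Delta>0$ it lists every stationary law of $v$. It concerns stationary solutions, as the original statements do, and makes no claim about convergence from a given initialization. It also relies on the noise having rank one. With vector inputs there are several driving processes, and a substitute for the order of the subnetworks would be needed.

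\appendix
\section{Proofs}\label{app}

\subsection{Background}

\subsubsection{Uniqueness}
Besides It\^o's formula, we use the basic theorem on stochastic equations \cite[Chap.~V]{protter}. If $Z$ is a continuous semimartingale and $f$ is locally Lipschitz, then $\dd X=f(X)\,\dd Z$ has a unique solution, up to its explosion time, from any given value at a stopping time. In particular, a solution that reaches a zero of $f$ stays there. Two scalar solutions that meet coincide afterwards, so they never reverse their order.

\subsubsection{Recurrence}
The following lemma is Poincar\'e's recurrence theorem.

\begin{lemma}\label{lem}
At stationarity, almost every trajectory has times $t_m\to\infty$ with $\theta(t_m)\to\theta(0)$. On such a trajectory, if $F$ is continuous at $\theta(0)$ and $F(\theta(t))$ is monotone in $t$, then $F(\theta(t))$ is constant.
\end{lemma}

\begin{proof}
Fix an open ball with rational center and radius. The events ``$m$ is the last integer time at which $\theta$ lies in the ball,'' for $m=0,1,\dots$, are disjoint and equally likely. They therefore have probability zero. Hence, almost surely, every such ball containing $\theta(0)$ is visited at arbitrarily late times, which gives the $t_m$. Finally, $F(\theta(t))$ lies between $F(\theta(0))$ and $F(\theta(t_m))$ once $t_m>t$, and $F(\theta(t_m))\to F(\theta(0))$.
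\end{proof}

The null set does not depend on $F$. Both $F$ and the direction of monotonicity may thus vary with the trajectory.

\subsection{Proof of Theorem~\ref{thm:balance}}

\begin{proof}
Let $Q=\|u\|^2-\|w\|^2$. Differentiating the symmetry at $\lambda=1$ gives $u^T\nabla_u\ell=w^T\nabla_w\ell=:h$, that is, $\nabla Q^T\nabla\ell=0$ for every sample. The mean $\nabla Q^T\nabla L$ and the variance $\|\sqrt C\,\nabla Q\|^2$ of this variable vanish. Only the second-order term of It\^o's formula remains, and it gives $\dd Q=T(N_u-N_w)\,\dd t$.

By Eq.~\eqref{eq:A}, $N_w=\E\|Au\|^2-\|\E Au\|^2=u^TC_1u$, and likewise $N_u=w^TC_2w$. For $u,w\neq0$, one solution of Eq.~\eqref{eq:A} is
\begin{equation*}
A=\frac{(\nabla_w\ell)\,u^T}{\|u\|^2}+\frac{w\,(\nabla_u\ell)^T}{\|w\|^2}-\frac{h\,wu^T}{\|u\|^2\|w\|^2}.
\end{equation*}

Differentiating the symmetry in $u$ and $w$ shows that rescaling multiplies $\nabla_u\ell$ by $\lambda^{-1}$ and $\nabla_w\ell$ by $\lambda$. The rate at the rescaled point is thus $T(\lambda^{-2}N_u-\lambda^2N_w)$. It is strictly decreasing in $\lambda$ unless $N_u=N_w=0$, and it vanishes at $\lambda^4=N_u/N_w$.
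\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}
In Parts I and II we work on the event $g(v(0))>0$. This covers all trajectories when $\Delta>0$.

(\textbf{Part I: layers.}) Fix $i$ and write $u_k=u_i^{(k)}$ and $G_k=\prod_{m\neq k}u_m$. Then $\dd u_k=G_k\,\dd Z$ and $u_kG_k=v_i$, so $\dd(u_k^2)=2v_i\,\dd Z+4TgG_k^2\,\dd t$. For $Q=u_k^2-u_l^2$ with $k\neq l$, subtraction gives the law of balance
\begin{equation}\label{eq:layers}
\dot Q=4Tg\,(G_k^2-G_l^2)=-4Tg\,Q\prod_{m\neq k,l}u_m^2 .
\end{equation}
Thus $Q^2$ is nonincreasing. By Lemma~\ref{lem} it is constant, and so is $Q$. Equation~\eqref{eq:layers} at $t=0$ now shows that all the $|G_k(0)|$ are equal.

If their common value is zero, the subnetwork never moves, and $v_i\equiv0$. Otherwise no weight vanishes at $t=0$, and $|u_k|=|v_i|/|G_k|$ is independent of $k$ at that time. This persists because every $Q$ is constant, so the weights can vanish only together. They would then stay at zero, contrary to recurrence. Hence no weight changes sign, and $\rho_i:=\sgn(G_0)\,u_0$ satisfies
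\begin{equation}\label{eq:rho}
\dd\rho_i=\sigma(\rho_i)\,\dd Z,\qquad \sigma(\rho):=|\rho|^D,\qquad v_i=\sgn(\rho_i)|\rho_i|^{D+1}\neq0 .
\end{equation}

(\textbf{Part II: subnetworks.}) Let $\Phi$ be an antiderivative of $1/\sigma$ on $\mathbb R\setminus\{0\}$. Since $\Phi''\sigma^2=-\sigma'$, It\^o's formula gives $\dd\Phi(\rho_i)=\dd Z-2Tg\,\sigma'(\rho_i)\,\dd t$. For two nonzero subnetworks, $F=\Phi(\rho_i)-\Phi(\rho_j)$ therefore obeys
\begin{equation}\label{eq:F}
\dot F=-2Tg\,[\sigma'(\rho_i)-\sigma'(\rho_j)].
\end{equation}
The processes $\rho_i$ and $\rho_j$ solve the same equation \eqref{eq:rho}, so they keep their order. The function $\sigma'(\rho)=D\sgn(\rho)|\rho|^{D-1}$ is nondecreasing on $\mathbb R\setminus\{0\}$. Hence $F$ is monotone, and by Lemma~\ref{lem} it is constant.

Equation~\eqref{eq:F} now gives Eq.~\eqref{eq:slopes} at $t=0$, so the signs agree. If $D>1$, it also gives $\rho_i(0)=\rho_j(0)$, and $v_i\equiv v_j$ by uniqueness. If $D=1$, the constant $F$ equals $\pm\frac12(\log|v_i|-\log|v_j|)$. This proves (2), and completes the proof for $\Delta>0$.

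(\textbf{Part III: the case $\Delta=0$.}) By stationarity, Lemma~\ref{lem} and Parts I and II apply from every rational starting time. Suppose that $g(v(t_0))>0$ for some rational $t_0$. After $t_0$, the trajectory stays in the closed set $H$ obtained from $\theta(t_0)$ by multiplying the weights of all subnetworks with $v_i\neq0$ by a common factor $c\geq0$. By recurrence and continuity, the whole trajectory lies in $H$. If some $v_i(t_0)\neq0$, then $c=0$ cannot occur before $t_0$, since that point is absorbing. So (2) holds at all times.

Otherwise $g(v(t))\equiv0$, and the trajectory follows gradient flow. Then $L$ is monotone, hence constant, and the trajectory rests at a point where $\nabla L=0$ and $C=0$. At this point $\nabla\ell=2x(vx-y)\nabla v$ vanishes for almost every sample. If $\nabla v=0$, every $v_i$ is zero and (2) holds. If not, $vx=y$ almost surely on $\{x\neq0\}$, so $L=L_0$ and (1) holds.
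\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}

\begin{proof}
Write $e=e_{s,d}$. Direct substitution gives $v(re)=sd\,r^{D+1}$ and $\nabla v(re)=sr^De$. By Eq.~\eqref{eq:driver} and uniqueness, a solution that starts on the ray is $\theta=re$, where
\begin{equation}\label{eq:r}
\dd r=sr^D\dd Z=-2r^D(\beta_1|v|-s\beta_2)\,\dd t+2sr^D\sqrt{Tg(v)}\,\dd B,\qquad v=sd\,r^{D+1}.
\end{equation}
On a stationary trajectory of type (2), put $r=(|v|/d)^{1/(D+1)}$. For $D>1$ this equals $s\rho_i$. For $D=1$ it is a constant multiple of $s\rho_i$, and Eq.~\eqref{eq:rho} is linear on each half-line. In both cases, Eq.~\eqref{eq:r} follows from Eq.~\eqref{eq:rho}.

The point $r=0$ is fixed, so $\delta$ is invariant. On $r>0$, the Fokker--Planck equation of Eq.~\eqref{eq:r} is $\partial_tq=-\partial_rJ$, with current
\begin{equation}
J=-2r^D(\beta_1|v|-s\beta_2)\,q-\partial_r\!\left(2Tr^{2D}g\,q\right).
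\end{equation}
Wherever $g>0$, the current vanishes for
\begin{equation}\label{eq:q}
q(r)=\frac{\exp(-U)}{r^{2D}g},\qquad \frac{\dd U}{\dd r}=\frac{\beta_1|v|-s\beta_2}{Tr^Dg}.
\end{equation}
Now change variable to $\xi=|v|$, for which $\dd\xi=(D+1)d\,r^D\dd r$. The density and the exponent become
\begin{equation}
p\propto\frac{\exp(-U)}{r^{3D}g},\qquad \frac{\dd U}{\dd\xi}=\frac{\beta_1\xi-s\beta_2}{T(D+1)d\,r^{2D}g}.
\end{equation}
Substituting $r=(\xi/d)^{1/(D+1)}$ gives Eq.~\eqref{eq:density}. The mixtures $p^*$ are invariant solutions by linearity.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

This proof alone uses the standard criterion for scalar diffusions \cite[Chap.~23]{kallenberg}. Consider $\dd r=b\,\dd t+\sqrt{2a}\,\dd B$ on $(0,\infty)$, with $b$ and $a>0$ smooth, and let $U'=-b/a$. Any stationary solution has density proportional to $\exp(-U)/a$. Conversely, if this function is integrable and $\int\exp(U)\,\dd r$ diverges at both ends, then the diffusion never leaves $(0,\infty)$ and the normalized density is invariant.

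\begin{proof}
For Eq.~\eqref{eq:r}, $\exp(-U)/a$ is proportional to the function $q$ in Eq.~\eqref{eq:q}. Since $\Delta>0$, we have $\beta_1,\alpha_3>0$ and $g\geq\Delta/\alpha_1$. For large $r$ we have $U'>0$. Hence $q=O(r^{-2D})$ is integrable at infinity, and $\int\exp(U)\,\dd r$ diverges there.

Put $\kappa=s\beta_2/(T\alpha_3)$. As $r\to0$, we have $U'=-\kappa r^{-D}+O(r)$. Up to factors bounded above and below, this gives
\begin{equation}
q\asymp r^{\kappa-2}\quad(D=1),\qquad q\asymp r^{-2D}\exp\left(-\frac{\kappa\,r^{1-D}}{D-1}\right)\quad(D>1).
\end{equation}
These are integrable at $0$ exactly when $\kappa>1$ and $\kappa>0$, respectively. In those cases $\exp(U)\geq1/r$ for small $r$, so the criterion gives a stationary solution on the ray. Mixtures of these solutions and of $\theta\equiv0$ are again stationary.

Conversely, take any stationary solution. By Theorem~\ref{thm:reduction}, either $v\equiv0$ or the trajectory has a label $(s,d)$. This label is a function of the state and is constant in time, so conditioning on it preserves stationarity. Given the label, $r$ is a stationary solution of Eq.~\eqref{eq:r} in $(0,\infty)$. Its density is therefore proportional to $q$, and that of $v$ to $p_{s,d}$.
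\end{proof}

\end{document}
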